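# Smoothing-Spline Inference for the Log-Hazard under Arbitrary Independent Interval Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the smoothing-spline estimator of a log-hazard function of Sobolev order $m\ge2$ on a bounded time window. Each survival time is located only relative to an arbitrary closed set of inspection times, independent of it. The penalized likelihood, with smoothing parameter $\lambda$, is maximized over a sup-norm ball whose interior contains the truth. We prove a functional Bahadur representation whose constants depend on neither the inspection scheme nor the effective dimension. With a Sobolev-norm penalty centered at the null hypothesis, the null law of the global likelihood ratio statistic is within $C(n\lambda)^{-1/14}$ of an estimable weighted chi-square law, uniformly over all schemes with degrees of freedom bounded away from zero. For every fixed scheme that identifies the hazard, the single choice $\lambda=1/n$ gives pointwise confidence intervals for the hazard and survival functions with at least nominal asymptotic coverage. For three standard designs, including case 2 censoring without separation, we obtain asymptotically exact intervals for the hazard at interior points and show that a suitably tuned global test is minimax rate optimal.

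*Key words and phrases:* Functional Bahadur representation; Interval censoring; Likelihood ratio test; Penalized likelihood; Smoothing splines; Wilks phenomenon.

## 1. Introduction

In many survival studies, an event is detected only when the subject is examined. One examination gives current status data, two give case 2 data, and continuous monitoring until dropout gives right-censored data. Real cohorts mix these patterns. Visits cluster around scheduled dates, their number varies, and some subjects are watched continuously for part of the study.

The likelihood has the same form for all such designs (Turnbull, 1976). Roughness penalties, developed for right-censored data by O'Sullivan (1988) and Cox and O'Sullivan (1990), have therefore long been applied to them; see Joly, Commenges, and Letenneur (1998) and Cai and Betensky (2003). Commenges, Bureau, and Putter (2014) discuss the difficulty of justifying the resulting inferences.

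Distribution theory for smooth estimators has proceeded one design at a time. Groeneboom, Jongbloed, and Witte (2010) treat current status data, and Groeneboom (2014) treats case 2 data with separated inspections. Without separation, the rates themselves change by a logarithm (Birgé, 1999; Groeneboom and Ketelaars, 2011). For recent work on likelihood ratio tests with interval-censored data, see Wu and Halabi (2026).

Hao, Lin, and Zhao (2020), building on Shang and Cheng (2013), obtained a functional Bahadur representation (FBR) and local and global likelihood ratio tests (LRTs) for the log-hazard under right censoring. They posed the extension to interval censoring as an open problem and singled out the choice of inner product as an obstacle. Hao et al. (2022) subsequently treated the cumulative hazard with current status data.

Two difficulties arise in general. First, the information operator is nonlocal and may be degenerate, so no bounds on its eigenfunctions are available. Second, the likelihood is not concave in the log-hazard, and its nonlinear terms are not controlled by the information. General penalized expansions, such as those of Spokoiny (2017), assume such control and have errors that grow with the effective dimension.

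We overcome both difficulties without regularity conditions on the inspection scheme. We expand the likelihood on the hazard scale, which moves the nonconcavity into the penalty. The main new ingredient, Lemma 2, then shows that under any scheme the fit can spend few degrees of freedom where the hazard is poorly determined. As a result, the Wilks phenomenon (Fan, Zhang, and Zhang, 2001) needs no inspection densities, separation, bound on the number of visits, or even identifiability.

Section 2 defines the estimator and the inner product. Section 3 gives the FBR, and Section 4 treats the tests. Section 5 applies the results to standard designs, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Notation and Methodology

Subject $i$ has a survival time $T_i$ with hazard $e^{g_0}$ on $[0,1]$, and a random closed set $\mathcal C_i\subset[0,1]$ of inspection times containing $0$. We observe only
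$$L_i=\max\{u\in\mathcal C_i:u\le T_i\},\qquad R_i=\min\{u\in\mathcal C_i:u\ge T_i\},$$
with $\min\emptyset=\infty$. Right censoring at $U$ corresponds to $\mathcal C_i=[0,U]$, and current status data to $\mathcal C_i=\{0,U\}$. The log-likelihood of subject $i$ is
$$\ell_i(g)=-\int_0^{L_i}e^{g}+I(L_i=R_i)\,g(L_i)+I(L_i<R_i\le1)\log\Big\{1-\exp\Big(-\int_{L_i}^{R_i}e^g\Big)\Big\}.$$

On the Sobolev space $\mathcal H^m=W_2^m[0,1]$, put
$$J(f)=\int_0^1\{f^{(m)}\}^2+\iota\sum_{j<m}f^{(j)}(0)^2,\qquad\iota\in\{0,1\}.$$
The choice $\iota=0$ gives the usual roughness penalty. The choice $\iota=1$ gives the square of a Sobolev norm, denoted by $|f|_H$. We write $|f|_p$ for $L_p$ norms, and use one letter for a quadratic form and its bilinear form.

Let $\tau=n\lambda$. The estimator $\hat g$ is any measurable maximizer of
$$l_{n,\lambda}(g)=\sum_{i=1}^n\ell_i(g)-\frac\tau2J(g-g_*)\quad\text{over }\{g\in\mathcal H^m:|g|_\infty\le B\}.$$
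A maximizer exists because $\mathcal H^m$ embeds compactly in $C[0,1]$. The center $g_*$ is nonrandom. It is typically $0$ for estimation, and it is the null function for global testing.

We assume the following throughout.

**(C1)** $T_1,\mathcal C_1,\dots,T_n,\mathcal C_n$ are independent. The laws of the $\mathcal C_i$ are arbitrary and unknown, and may vary with $i$ and $n$.

**(C2)** $m\ge2$ is an integer, $|g_0|_\infty\le B-1$, and $|g_0|_H,|g_*|_H\le B_1$.

Positive constants $c,C$ depend only on $m$, $B$, $B_1$ and, in statements about power, the level $\alpha$. Except in Proposition 3, they do not depend on the scheme. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.2 Reproducing Kernel Hilbert Space

Let $F_f(t)=\int_0^tfe^{g_0}$. If $R_i\le1$, put $x_i=\int_{L_i}^{R_i}e^{g_0}$ and
$$Y_i(f)=\frac{F_f(R_i)-F_f(L_i)}{2\sinh(x_i/2)},\qquad X_i(f)=e^{-x_i/2}Y_i(f)-F_f(L_i),$$
where $Y_i(f)=f(L_i)$ if $L_i=R_i$. If $R_i=\infty$, put $Y_i(f)=0$ and $X_i(f)=-F_f(L_i)$.

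Along the hazards $e^{g_0}(1+sf)$, the first two derivatives of $\ell_i$ at $s=0$ are $X_i(f)$ and $-Y_i(f)^2$. Hence $EX_i(f)=0$ and $EX_i(f)^2=EY_i(f)^2$. Our inner product is
$$\langle f,\tilde f\rangle=A(f,\tilde f)+\tau J(f,\tilde f),\qquad A(f)=\sum_iEY_i(f)^2,$$
with norm $\|\cdot\|$.

A *gap* of $\mathcal C_i$ is a component of $[0,\max\mathcal C_i]\setminus\mathcal C_i$. Let $\bar f_i$ equal $f$ on $\mathcal C_i$, the $e^{g_0}$-weighted average of $f$ on each gap, and $0$ after $\max\mathcal C_i$.

**Proposition 1.** *We have $A(f)\asymp\sum_iE|\bar f_i|_2^2$ and $\max_{u\in\mathcal C_i}|F_f(u)|\le C|\bar f_i|_2$.*

Define the *resolution* $h$ and the error level $\epsilon$ by
$$h^{2m-1}=\sup_{f\ne0}\frac{\tau|f|_\infty^2}{\|f\|^2},\qquad\epsilon=h^{1/8}\tau^{-1/2}.$$
If $\iota=1$, then $h\le C$ and $\epsilon\le C(n\lambda)^{-1/2}$ for every scheme. Our last condition is the following.

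**(C3)** $\tau\ge1$, and either $\iota=1$ or $h\le h_0$, where $h_0=h_0(m,B)>0$ is a small constant.

Under (C3), $\mathcal H^m$ is a reproducing kernel Hilbert space with kernel $K_t$. We identify linear functionals with their representers.

Let $S$ be the operator with $\langle Sf,f\rangle=A(f)$, and let $W=\mathrm{id}-S$. The eigenvalues $s_j$ of $S$ lie in $[0,1]$. Put
$$d_0=\#\{j:s_j\ge1/2\},\qquad d_1=\sum_js_j,\qquad d_2=\sum_js_j^2.$$
The noise and the bias of the linearized estimator are
$$\xi=\sum_iX_i,\qquad b=W(g_0-g_*).$$

A *fixed identifying scheme* is one in which the $\mathcal C_i$ share a law, not depending on $n$, that meets every open subinterval of $[0,1]$ with positive probability. If the law misses some subinterval, the hazard there cannot be identified.

**Proposition 2.** *Let $g_0$ and $g_*$ be fixed.*

*(i) For a fixed identifying scheme, $\lambda\to0$ implies $h\to0$ and $\|b\|^2=o(\tau)$.*

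*(ii) Under (C3), if $(g_0-g_*)^{(m)}$ has bounded variation, then $\|b\|^2=O(\tau h)$.*

## 3. The FBR

Two inequalities replace the usual eigenfunction assumptions. The first controls the nonlinearity of the likelihood.

**Lemma 1.** *Under (C1)–(C3), $\sum_iE(\|X_i\|^3+\|Y_i\|^3)\le C\epsilon$.*

The second controls the nonlinearity of the penalty.

**Lemma 2.** *Under (C1)–(C3),*
$$\int_0^1\|K_t\|\cdot\tau E\{\xi^{(m)}(t)^2\}\,dt\le C\epsilon.$$

The first factor measures the uncertainty about the hazard at $t$. The second is a local density of degrees of freedom, whose integral can be arbitrarily large. Lemma 2 limits how far the two can be large in the same place.

We state the FBR for the relative error of the hazard, $\hat v=e^{\hat g-g_0}-1$. This scale matters because $A(f)$ can vanish while $A(f^2)$ is of order $n$, as happens with one common inspection time.

**Theorem 1 (FBR).** *Assume (C1)–(C3), and suppose that*
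$$\eta=h^{1/8}\{\tau^{-1/2}+J(g_0-g_*)^{1/2}\}\to0.$$
*Then $\|\hat v-\xi\|=O_p(\eta+\|b\|)$. If also $\|b\|=O(1)$, then*
$$\|\hat v-\xi+b\|=O_p\{\eta+(\eta\|b\|)^{1/2}\},$$
*and the constraint $|g|_\infty\le B$ is inactive with probability tending to one.*

*In particular, if $\iota=1$, $g_*=g_0$, and $n\lambda\to\infty$, then $\|\hat v-\xi\|=O_p\{(n\lambda)^{-1/2}\}$ for every sequence of schemes.*

**Remark 1.** The norm is standardized so that $E\|\xi\|^2=d_1$. The remainder thus tends to zero in absolute terms, however fast $d_1$ grows.

## 4. The LRT

### 4.1 Local LRT

Let $\theta(g)=\int e^g\,d\psi$ for a nonzero finite signed measure $\psi$. A point mass gives the hazard at $t$. Lebesgue measure on $[0,t]$ gives the cumulative hazard, and hence the survival probability.

Let $\Psi$ represent $f\mapsto\int fe^{g_0}d\psi$, and put
$$\omega=\|\Psi\|,\qquad\sigma^2=A(\Psi),\qquad\gamma=\sigma^2/\omega^2\in[0,1].$$
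Define $\hat\omega,\hat\sigma,\hat\gamma$ by replacing $g_0$ with $\hat g$ and dropping the expectation in $A$. Let
$$\mathrm{LRT}=2\Big\{l_{n,\lambda}(\hat g)-\max_{\theta(g)=\theta(g_0),\,|g|_\infty\le B}l_{n,\lambda}(g)\Big\}.$$

**Theorem 2 (Local LRT).** *Assume (C1)–(C3), $h\to0$, and $\|b\|\to0$. Then $\hat\omega/\omega\to1$ and $\hat\gamma-\gamma\to0$ in probability. Along any subsequence on which $\gamma\to\gamma_0$,*
$$\frac{\theta(\hat g)-\theta(g_0)}{\hat\omega}\xrightarrow{d}N(0,\gamma_0),\qquad\mathrm{LRT}\xrightarrow{d}\gamma_0\chi_1^2.$$
*If $\liminf\gamma>0$, then $\{\theta(\hat g)-\theta(g_0)\}/\hat\sigma\xrightarrow{d}N(0,1)$ and $\mathrm{LRT}/\hat\gamma\xrightarrow{d}\chi^2_1$.*

Combining this with Proposition 2(i) gives a procedure whose tuning requires no knowledge of the design.

**Corollary 1.** *Take $\lambda=1/n$, $g_*=0$, and either penalty. Consider any fixed identifying scheme and any fixed $g_0\in\mathcal H^m$ with $|g_0|_\infty\le B-1$. The interval $\theta(\hat g)\pm z_{1-\alpha/2}\hat\omega$ has asymptotic coverage at least $1-\alpha$, and its length tends to zero in probability. The confidence set obtained by comparing LRT with the $\chi_1^2$ quantile also has asymptotic coverage at least $1-\alpha$.*

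The interval based on $\hat\omega$ is the analogue of that of Wahba (1983). The interval based on $\hat\sigma$ is the analogue of that of Hao, Lin, and Zhao (2020).

### 4.2 Global LRT

To test $H_0:g=g_0$ for a specified $g_0$, take $g_*=g_0$ and $\iota=1$, and put
$$\mathrm{PLRT}=2\{l_{n,\lambda}(\hat g)-l_{n,\lambda}(g_0)\}.$$
Centering the penalty removes the bias term that appears in the statistic of Hao, Lin, and Zhao (2020).

Let $G$ be the distribution function of $\sum_js_jZ_j^2$, where the $Z_j$ are independent standard normal variables. Define $\hat G$ in the same way from the eigenvalues of the form $\sum_iX_i(f)^2$ relative to $\sum_iY_i(f)^2+\tau J(f)$. Computing $\hat G$ requires only $g_0$ and the observed $(L_i,R_i)$.

**Theorem 3 (Wilks phenomenon).** *Assume (C1), (C2), $\tau\ge1$, and $d_2>0$. Under $H_0$,*
$$\sup_x|P(\mathrm{PLRT}\le x)-G(x)|+\sup_{0<\alpha<1}\big|P\{\hat G(\mathrm{PLRT})>1-\alpha\}-\alpha\big|\le C\epsilon^{1/7}(1+d_2^{-1/4}),$$
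*where $\epsilon^{1/7}\le C(n\lambda)^{-1/14}$. If $\epsilon\to0$, then $\mathrm{PLRT}=\|\xi\|^2+O_p(\epsilon)$. If also $d_2\to\infty$, then*
$$(2d_2)^{-1/2}(\mathrm{PLRT}-d_1)\xrightarrow{d}N(0,1).$$

Thus $(d_1/d_2)\mathrm{PLRT}$ is approximately chi-square with $d_1^2/d_2$ degrees of freedom.

**Remark 2.** Uniformity over schemes fails if $\tau\ge1$ stays bounded. Indeed, inspect one subject at time $1$ and no others. Then $d_2$ is bounded away from zero, but PLRT takes at most two values.

We next consider power. Let $\mathcal G=\{g:|g|_\infty\le B,\ |g-g_0|_H\le B_1\}$. Let $\rho^2(g)$ be the sum over $i$ of the squared Hellinger distances between the laws of $(L_i,R_i)$ under $g$ and under $g_0$.

**Theorem 4.** *Assume (C1), (C2), and $\tau\ge1$.*

*(i) If $g\in\mathcal G$ and $\rho^2(g)\ge M(\tau+d_2^{1/2})$, then the test that rejects when $\hat G(\mathrm{PLRT})>1-\alpha$ has power at least $1-C(\epsilon+M^{-1})$.*

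*(ii) For $0<\delta\le c$, every level-$\alpha$ test, even one that knows the scheme, has power at most $\alpha+\delta$ at some $g\in\mathcal G$ with $\rho^2(g)\ge c\delta\min(\tau,d_0^{1/2})$.*

*Hence the test is minimax rate optimal whenever $\tau^2\asymp d_0\asymp d_2\to\infty$.*

The best $\tau$ depends on the scheme, but it need not be known. Let $\mathcal T$ be the set of powers of two in $[\log n,n]$.

**Corollary 2.** *Assume (C1), (C2), and $n\ge16$. Reject $H_0$ if $\hat G(\mathrm{PLRT}-1)>1-\alpha/|\mathcal T|$ for some $\tau\in\mathcal T$. For every scheme, the size is at most $\alpha+C(\log n)^{-1/4}$. The power is at least $1-C\{M^{-1}+(\log n)^{-1/2}\}$ at every $g\in\mathcal G$ with*
$$\rho^2(g)\ge M\min_{\tau\in\mathcal T}\{\tau+(d_2\log\log n)^{1/2}\}.$$

## 5. Application

Consider the following fixed schemes with identically distributed $\mathcal C_i$, each with an associated function $\kappa$.

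- **(a)** $\inf_tP(t\in\mathcal C_i)>0$, which covers right-censored and partly interval-censored data with a positive probability of complete monitoring. Here $\kappa(r)=1$.
- **(b)** Current status data, with an inspection density bounded above and away from zero on $[0,1]$. Here $\kappa(r)=r^2$.
- **(c)** Case 2 data, with a joint inspection density bounded above and away from zero on $\{0<u<u'<1\}$. Here $\kappa(r)=r^2\log(1/r)$.

**Proposition 3.** *Let $\lambda\to0$, and let $r\to0$ solve $r^{2m}\kappa(r)=\lambda$. Then $h\asymp r$ and $d_0\asymp d_1\asymp d_2\asymp1/r$. For the hazard at a fixed $t\in(0,1)$, we have $\sigma^2\asymp\omega^2\asymp\{nr\kappa(r)\}^{-1}$. The constants may depend on the scheme and on $t$.*

Hence $\gamma$ stays away from zero, and Theorem 2 gives asymptotically exact intervals for the hazard when $\lambda=1/n$. Under the smoothness condition of Proposition 2(ii), it does so whenever $n\lambda\ge1$ and $n\lambda r\to0$. Choosing $n\lambda\asymp r^{-1/2}$ makes the global test minimax rate optimal.

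| Scheme | Order of $\sigma$ | Minimax separation in $\rho^2/n$ |
|---|---|---|
| (a) | $(nr)^{-1/2}$ | $n^{-4m/(4m+1)}$ |
| (b) | $(nr^3)^{-1/2}$ | $n^{-(4m+4)/(4m+5)}$ |
| (c) | $\{nr^3\log(1/r)\}^{-1/2}$ | $n^{-(4m+4)/(4m+5)}(\log n)^{1/(4m+5)}$ |

Row (a) agrees with the rates of Hao, Lin, and Zhao (2020).

## 6. Conclusion

One inner product supports smoothing-spline inference under every independent inspection scheme. The design affects rates and degrees of freedom, but the quantities needed for calibration can be estimated from the observed intervals.

Some restrictions remain. The proofs need $m\ge2$, and they do not exclude better maximizers outside the sup-norm ball. The local results use a nonrandom, undersmoothing $\lambda\ge1/n$. The bounds in Theorem 4 are shown to match only when $\tau^2\asymp d_0\asymp d_2$.

## Appendix

### A.1 Conventions and proofs of Propositions 1 and 2

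To prepare for Theorem 4, we prove Proposition 1 and all lemmas for data generated by any log-hazard $g_1$ with $|g_1|_\infty\le B$. The functionals $X_i,Y_i$ are still computed at $g_0$, while all expectations, including the one defining $A$, are taken under $g_1$. We put
$$\xi_i=X_i-EX_i,\qquad\xi=\sum_i\xi_i,\qquad\bar X=\sum_iEX_i,\qquad\Sigma=\sum_iE(X_i\otimes X_i).$$
If $g_1=g_0$, then $\bar X=0$ and $\Sigma=S$.

**Proof of Proposition 1.** The variable $Y_i(f)$ equals $\bar f_i(T_i)$ times a factor in $[c,1]$, and the density of $T_i$ on $[0,1]$ lies in $[c,C]$. This gives the first claim. For $u\in\mathcal C_i$, the interval $[0,u]$ is a union of whole gaps and points of $\mathcal C_i$. Hence $F_f(u)=\int_0^u\bar f_ie^{g_0}$, which gives the second. ∎

Consequently, $\Sigma\le CS$. Moreover, changing $g_1$ alters $A$, $\|\cdot\|$, $h$, $\epsilon$ and, by the min–max principle, each $s_j$ by bounded factors only.

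Under (C3),
$$\sqrt\tau|f|_H\le C\|f\|,\qquad|f|_\infty\le C\epsilon\|f\|,\qquad|f|_{C^{m-1}}\le C(h/\tau)^{1/2}\|f\|.\tag{A.1}$$
The first bound follows from $|f|_H^2\le C\{J(f)+|f|_\infty^2\}$, and the second from the definition of $h$. The third follows from $|f|_{C^{m-1}}\le C(r^{1-m}|f|_\infty+r^{1/2}|f|_H)$ with $r=\min(h,1)$. In particular, $\|X_i\|,\|Y_i\|\le C\epsilon\le C$.

We also use the Gagliardo–Nirenberg inequalities
$$|f^{(j)}|_{2m/j}\le C|f|_\infty^{1-j/m}|f|_H^{j/m},\qquad1\le j\le m,\tag{A.2}$$
and the resulting Moser bounds (Taylor, 2011, Chapter 13, Section 3). Namely, let $\Theta$ be smooth on a compact interval containing $0$ and the range of $f$, with $\Theta(0)=0$. Then $|\Theta(f)|_H\le C|f|_H$. If also $\Theta'(0)=0$, then $|\Theta(f)|_H\le C|f|_\infty|f|_H$.

**Proof of Proposition 2.** (i) If $h\not\to0$, then along a subsequence there are $f_n$ with $|f_n|_\infty=1$, $J(f_n)=O(1)$, and $A(f_n)/n\to0$. The form $A/n$ is fixed and continuous in the sup-norm. A further subsequence therefore converges uniformly to some $f\ne0$ with $A(f)=0$. By Proposition 1, $F_f$ vanishes on $\mathcal C_1$ almost surely. Since the scheme is identifying, $F_f\equiv0$, a contradiction.

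Next,
$$\|b\|=\sqrt\tau\sup\{J(g_0-g_*,f):\|f\|^2\le\tau\}.$$
Any sequence of such $f$ is bounded in $\mathcal H^m$ and tends to zero uniformly, hence weakly in $\mathcal H^m$. So the supremum tends to zero.

(ii) Integration by parts gives $J(g_0-g_*,f)=O(|f|_{C^{m-1}})$. Now apply (A.1). ∎

### A.2 Proofs of Lemmas 1 and 2

The following trace bound uses piecewise approximation in the manner of Birman and Solomjak (1967).

**Lemma A.1.** *Let $\mathcal F\subset\mathcal H^m$ be a Hilbert space whose norm satisfies $\tau|f''|_2^2\le C\|f\|_{\mathcal F}^2$. Let $I\subset[0,1]$ be an interval, and let $\nu$ be a measure of mass $|\nu|$ on linear functionals $\mu$ with $|\mu(f)|\le\sup_I|f|$. If a nonnegative quadratic form $Q$ satisfies $Q(f)\le C\|f\|_{\mathcal F}^2$ and $Q(f)\le C\int\mu(f)^2d\nu$, then*
$$\operatorname{tr}_{\mathcal F}Q\le C\{1+(|I|^3|\nu|/\tau)^{1/4}\}.$$

*Proof.* Divide $I$ into $k$ equal parts. On the subspace of functions vanishing at the $k+1$ division points,
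$$\sup_If^2\le(|I|/k)^3|f''|_2^2\le C|I|^3k^{-3}\tau^{-1}\|f\|^2_{\mathcal F}.$$
The trace on this subspace is therefore at most $C|\nu||I|^3k^{-3}\tau^{-1}$. Its orthogonal complement contributes at most $C(k+1)$. Optimize over $k\ge1$. ∎

**Proof of Lemma 1.** Let $n_y=\sum_iP(\|X_i\|>y)$. Apply Lemma A.1 on $(\mathcal H^m,\|\cdot\|)$ to the form
$$Q(f)=\sum_iE\{X_i(f)^2;\|X_i\|>y\}.$$
Its trace is at least $y^2n_y$. Hence $y^2n_y\le C\{1+(n_y/\tau)^{1/4}\}$, and so
$$n_y\le C(y^{-2}+y^{-8/3}\tau^{-1/3}).$$
Since $\|X_i\|\le Ch^{m-1/2}\tau^{-1/2}$, we obtain
$$\sum_iE\|X_i\|^3=3\int y^2n_y\,dy\le Ch^{(2m-1)/6}\tau^{-1/2}\le C\epsilon.$$
The same argument applies to $Y_i$. ∎

**Proof of Lemma 2.** Put $\varrho(t)=\tau E\xi^{(m)}(t)^2$ and
$$k(t)=\sqrt\tau\|K_t\|=\sup\{q(t):\|q\|^2\le\tau\}.$$

*Step 1.* Suppose that $\|q\|^2\le\tau$ and $q\ge y/2>0$ on a closed interval $I$. By (A.1), $y\le C$. We claim that
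$$\int_I\varrho\le C\{1+(|I|/y)^{3/4}\}.\tag{A.3}$$

Let $\mathcal F$ consist of the $f$ with $f^{(j)}(0)=0$ for $j<m$ and $f^{(m)}=0$ off $I$, with squared norm $\tau J(f)$. By Parseval's identity,
$$\int_I\varrho=\operatorname{tr}_{\mathcal F}Q,\qquad Q(f)=E\{\tau J(\xi,f)\}^2=E\langle\xi,Wf\rangle^2.$$
Because $\Sigma\le CS$ and $S+W=\mathrm{id}$,
$$Q(f)\le C\langle SW^2f,f\rangle\le C\min\{A(f),\tau J(f)\}.$$

Let $u_0$ minimize $|F_q|$ on $I$. Since $F_q'\ge cy$ on $I$,
$$|F_q(u)|\ge cy|u-u_0|,\qquad u\in I.\tag{A.4}$$
Let $\mathcal F'\subset\mathcal F$ consist of those $f$ for which $f$ and $F_f$ vanish off $I$ and $F_f(u_0)=0$. Its codimension is at most $m+2$, so passing to $\mathcal F'$ lowers the trace by at most $C$.

By (A.1), $|q'|_\infty\le C$. Thus $q\ge y/4$ on $I^+=\{t\in[0,1]:\operatorname{dist}(t,I)\le cy\}$. For $f\in\mathcal F'$, only two kinds of terms contribute to $|\bar f_i|_2^2$.

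- *Points of $\mathcal C_i\cap I$, and gaps contained in $I^+$.* Here $\bar q_i\ge y/4$, so their total length is at most $16y^{-2}|\bar q_i|_2^2$. At each such $t$, the functional $f\mapsto\bar f_i(t)$ is bounded by $\sup_I|f|$.
- *Gaps that have an endpoint $u\in I$ and extend beyond $I^+$.* There are at most two, each of length at least $cy$. Each contributes at most $Cy^{-1}F_f(u)^2\le Cy^{-1}|u-u_0|^2\mu(f)^2$, where $\mu(f)$ is the weighted average of $f$ between $u_0$ and $u$. By (A.4) and Proposition 1, the coefficient of $\mu(f)^2$ is at most $Cy^{-3}|\bar q_i|_2^2$.

Every other gap has $F_f=0$ at both endpoints.

Taking expectations and summing over $i$ gives $A(f)\le C\int\mu(f)^2d\nu$ on $\mathcal F'$, with $|\nu|\le Cy^{-3}A(q)\le C\tau y^{-3}$. Lemma A.1 now proves (A.3).

*Step 2.* For $0<y\le C$, partition $[0,1]$ into at most $Cy^{-2/3}$ intervals $I_0$ of length at most $cy^{2/3}$. If $t\in I_0$ and $k(t)>y$, choose $q$ with $\|q\|^2\le\tau$ and $q(t)>y$. Since $|q''|_2\le C$,
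$$|q(x)-q(t)-q'(t)(x-t)|\le C|x-t|^{3/2}\le y/2,\qquad x\in I_0.$$
So $q\ge y/2$ on the whole part of $I_0$ lying on one side of $t$.

The set $I_0\cap\{k>y\}$ is therefore covered by two nested families of intervals, each interval satisfying (A.3). By monotone convergence,
$$\int_{\{k>y\}}\varrho\le Cy^{-2/3}y^{-1/4}=Cy^{-11/12}.$$
Integrating over $0<y\le Ch^{m-1/2}$ gives $\int k\varrho\le Ch^{(2m-1)/24}\le Ch^{1/8}$. ∎

### A.3 Moment bounds

Define
$$D_i=Y_i\otimes Y_i-E(Y_i\otimes Y_i),\qquad D=\sum_iD_i,\qquad D'=\sum_iX_i\otimes X_i-\Sigma,$$
$$N=|\xi|_{C^{m-1}},\qquad M_p=\Big\{\tau\int(|\xi(t)|+\|K_t\|)^p\,\xi^{(m)}(t)^2dt\Big\}^{1/p}.$$
We collect all error terms in one variable:
$$\begin{aligned}\mathcal R={}&\epsilon+\|D\|_{HS}+\|D'\|_{HS}+|\operatorname{tr}D'|+|\operatorname{tr}(D\Sigma)|+\|D\xi\|+|\langle D\xi,\xi\rangle|\\&+\sum_i|Y_i(\xi)|^3+\Big\{\sum_iY_i(\xi)^4\Big\}^{1/2}+M_1+M_2+N+\sqrt\tau N^2+\tau N^3.\end{aligned}$$

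**Lemma A.2.** *Under (C1)–(C3), $E\mathcal R\le C\epsilon$.*

*Proof.* Let $U=\sum_iU_i$, where $U_i$ is centered, square integrable, and depends only on subject $i$. Expanding the product, and using $\|\xi_i\|\le C$ and $\Sigma\le C\,\mathrm{id}$, gives
$$E\{\langle\xi,f\rangle^2U^2\}\le C\|f\|^2EU^2,\qquad E\langle\xi,f\rangle^4\le C\|f\|^4.\tag{A.5}$$
The same bounds hold for partial sums of the $\xi_i$.

*The terms $M_1$ and $M_2$.* Take $f=K_t$ and $U=\xi^{(m)}(t)$ in (A.5). Lemma 2, the Cauchy–Schwarz inequality, and $\|K_t\|\le C\epsilon$ give $EM_1\le C\epsilon$ and $EM_2^2\le C\epsilon^2$.

*The terms in $N$.* By (A.1) and (A.5), $E\xi^{(j)}(0)^4\le C\epsilon^4$ for $j<m$, and
$$E|\xi^{(m-1)}(t)-\xi^{(m-1)}(s)|^4\le C\tau^{-2}\min(h,|t-s|)^2\le C\epsilon^4|t-s|^{3/2}.$$
Kolmogorov's criterion gives $EN^4\le C\epsilon^4$. This suffices because $\sqrt\tau\epsilon\le C$.

*The terms in $Y_i(\xi)$.* By Lemma 1, $\sum_iE(\|X_i\|^4+\|Y_i\|^4)\le C\epsilon^2$. Conditioning on subject $i$ and using (A.5) gives $E|Y_i(\xi)|^p\le CE\|Y_i\|^p$ for $p=3,4$.

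*The Hilbert–Schmidt norms and traces.* Each comes from a sum of independent centered terms. The preceding fourth-moment bound shows that each has second moment at most $C\epsilon^2$. It also gives $\sum_iE\|D_i\|_1^2\le C\epsilon^2$, where $\|\cdot\|_1$ is the trace norm.

*The term $D\xi$.* Hölder's inequality and Lemma 1 give $\sum_iE\|D_i\xi_i\|\le C\epsilon$. By orthogonality,
$$E\Big\|\sum_{i\ne j}D_i\xi_j\Big\|^2\le C\sum_iE\|D_i\|_{HS}^2\le C\epsilon^2.$$

*The term $\langle D\xi,\xi\rangle=\sum_{i,j,l}\langle D_i\xi_j,\xi_l\rangle$.* The terms with $j=i$ or $l=i$ sum to
$$\sum_i\{2\langle D_i\xi_i,\xi-\xi_i\rangle+\langle D_i\xi_i,\xi_i\rangle\},$$
whose $L_1$ norm is at most $C\sum_iE\|D_i\xi_i\|\le C\epsilon$. The sum over distinct $i,j,l$ has second moment at most $6\sum_iE\operatorname{tr}(D_i\Sigma D_i\Sigma)\le C\epsilon^2$.

With $\Sigma_j=E(\xi_j\otimes\xi_j)$, the remaining terms sum to
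$$\sum_{i\ne j}\operatorname{tr}\{D_i(\xi_j\otimes\xi_j-\Sigma_j)\}+\sum_i\operatorname{tr}\Big(D_i\sum_{j\ne i}\Sigma_j\Big).$$
By orthogonality, these two sums have second moments at most $C\epsilon^4$ and $C\epsilon^2$. ∎

### A.4 Expansion of the penalized likelihood

Let $\mathcal V=\{e^{g-g_0}-1:g\in\mathcal H^m,\ |g|_\infty\le B\}$, which is convex. For $v=e^{g-g_0}-1\in\mathcal V$,
$$\ell_i(g)-\ell_i(g_0)=X_i(v)-\varphi_i\{Y_i(v)\}.\tag{A.6}$$
Here $\varphi_i(0)=\varphi_i'(0)=0$ and $\varphi_i''(0)=1$, while $c\le\varphi_i''\le C$ and $|\varphi_i'''|\le C$ on $Y_i(\mathcal V)$.

To see this, write $s=\bar v_i(T_i)$, and recall that $Y_i(v)$ is $s$ times a factor in $[c,1]$. The nonlinear part of $\ell_i$ has second derivative
$$-\Big[\frac{x_i}{2\sinh\{x_i(1+s)/2\}}\Big]^2$$
in $s$. This expression extends to a smooth negative function on the compact set $0\le x_i\le e^B$, $e^{-2B}\le1+s\le e^{2B}$.

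Define the centered criterion
$$\Phi(v)=\langle\xi,v\rangle-\sum_i\varphi_i\{Y_i(v)\}-\frac\tau2J\{\log(1+v)\}.$$

**Lemma A.3.** *Assume (C1)–(C3). On the event $\{\mathcal R\le c\}$, we have $\xi\in\mathcal V$. Moreover, for every $z$ with $\xi+z\in\mathcal V$, and $w=\log(1+\xi+z)-\log(1+\xi)$:*

*(a) $|2\Phi(\xi)-\|\xi\|^2|\le C\mathcal R$;*

*(b) $c\|z\|^2-C\mathcal R\|z\|\le\Phi(\xi)-\Phi(\xi+z)\le C\|z\|^2+C\mathcal R\|z\|$;*

*(c) $|\Phi(\xi)-\Phi(\xi+z)-\frac12\|z\|^2|\le C\mathcal R(\|z\|+\|z\|^3)$;*

*(d) $\sqrt\tau|w-z|_H\le C\mathcal R(\|z\|+\|z\|^2)$.*

*Proof.* Since $|\xi|_\infty\le c$, we have $\xi\in\mathcal V$. Put $\Theta(x)=x-\log(1+x)$ and $p=z/(1+\xi)$. Then
$$c\le1+p\le C,\qquad w=\log(1+p),\qquad z-w=\xi p+\Theta(p),\qquad|p(t)|\le2\|K_t\|\|z\|.$$

*Proof of (d).* Leibniz's rule, applied to $\xi p=z\xi/(1+\xi)$, gives
$$\sqrt\tau|\xi p|_H\le C\sqrt\tau(|\xi^{(m)}z|_2+N|z|_H)\le C(M_2+N)\|z\|.\tag{A.7}$$
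As $p=z-\xi p$, the Moser bounds give
$$\sqrt\tau(|p|_H+|w|_H)\le C\|z\|,\qquad\sqrt\tau|\Theta(p)|_H\le C\epsilon\|z\|^2.$$
This proves (d).

*Proof of (a).* The chain rule gives $\{\Theta(f)\}^{(m)}=\Theta'(f)f^{(m)}+P_f$. Here $P_f$ is a linear combination of terms
$$\Theta^{(k)}(f)f^{(j_1)}\cdots f^{(j_k)},\qquad k\ge2,\quad j_l\ge1,\quad\textstyle\sum_lj_l=m.$$
Therefore
$$\sqrt\tau|\Theta(\xi)|_H\le C(M_2+\sqrt\tau N^2)\le C\mathcal R.\tag{A.8}$$

Regard $P_\xi$ as a function of $(\xi,\dots,\xi^{(m-1)})$, and let $\tilde P$ be its antiderivative from zero in the last variable. Then $\tilde P=O(N^3)$, and $d\tilde P/dt=\xi^{(m)}P_\xi+O(N^3)$. Hence
$$\tau|J(\xi,\Theta(\xi))|\le C(M_1+\tau N^3).$$
Together with (A.8), this gives $\tau J\{\log(1+\xi)\}=\tau J(\xi)+O(\mathcal R)$. Also,
$$2\sum_i\varphi_i\{Y_i(\xi)\}=A(\xi)+\langle D\xi,\xi\rangle+O\Big(\sum_i|Y_i(\xi)|^3\Big).$$
These two expansions prove (a).

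*Proof of (b) and (c).* By Taylor's theorem,
$$\Phi(\xi)-\Phi(\xi+z)=\frac12\sum_ia_iY_i(z)^2+\frac\tau2J(w)-e_1-e_2-e_3-e_4,\tag{A.9}$$
where $c\le a_i\le C$, $|a_i-1|\le C\mathcal R(1+\|z\|)$, and
$$e_1=A(\xi,z)-\sum_i\varphi_i'\{Y_i(\xi)\}Y_i(z),\qquad e_2=\tau J(\Theta(\xi),w),$$
$$e_3=\tau J(\xi,\xi p),\qquad e_4=\tau J(\xi,\Theta(p)).$$

Since $\sum_iY_i(z)^2=A(z)+O(\mathcal R\|z\|^2)$, the Cauchy–Schwarz inequality gives
$$|e_1|\le\|D\xi\|\|z\|+C\sum_iY_i(\xi)^2|Y_i(z)|\le C\mathcal R\|z\|.$$
By (A.8), $|e_2|\le C\mathcal R\|z\|$.

For $e_3$, consider the Leibniz terms $\tau\int\xi^{(m)}\xi^{(j)}p^{(m-j)}$. Those with $j=m$ and $j=0$ are bounded by $CM_1\|z\|$ and $CM_2\|z\|$, respectively. For $0<j<m$, integrate by parts once, using $\xi^{(m)}\xi^{(m-1)}=\frac12\{(\xi^{(m-1)})^2\}'$ when $j=m-1$. This gives the bound $C\tau N^2|p|_H$, which also covers the terms of $J$ at the origin. Thus $|e_3|\le C\mathcal R\|z\|$.

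For $e_4$, we first have
$$\tau\int|\xi^{(m)}\Theta'(p)p^{(m)}|\le CM_2\|z\|^2.$$
Integration by parts gives $|\int\xi^{(m)}P_p|\le CN(|P_p|_1+|P_p'|_1)$. Each term of $P_p$ or $P_p'$ has $k\ge2$ derivative factors, of total order $j\le m+1$. By Hölder's inequality and (A.2), its $L_1$ norm is at most
$$C|p|_\infty^{k-j/m}|p|_H^{j/m}\le C|p|_H^2,$$
because $|p|_\infty\le C\min(1,|p|_H)$. The terms of $J$ at the origin are at most $CN|p|_H^2$. Thus $|e_4|\le C\mathcal R\|z\|^2$.

These bounds, (A.9), and (d) prove (c) and the upper bound in (b).

For the lower bound, $p=e^w-1$ gives $|p|_H\le C|w|_H$. By (A.7),
$$\tau J(z)\le C\tau|w|_H^2+C\mathcal R^2\|z\|^2.$$
If $\iota=1$, then $|w|_H^2=J(w)$. If $\iota=0$, then $\tau|w|_H^2\le C\tau J(w)+Ch^{2m-1}\|z\|^2$. For small $\mathcal R$ and $h_0$, both cases give
$$\sum_ia_iY_i(z)^2+\tau J(w)\ge c\|z\|^2.$$
Substituting this in (A.9) completes the proof. ∎

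### A.5 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Here $g_1=g_0$. Put $\mathcal R'=[1+\{\tau J(g_0-g_*)\}^{1/2}]\mathcal R$, so that $E\mathcal R'\le C\eta$.

The increase in $l_{n,\lambda}$ from $v=\xi$ to $v=\xi+z$ is
$$\Gamma(z)=\Phi(\xi+z)-\Phi(\xi)-\tau J(g_0-g_*,w).$$
Since $\tau J(g_0-g_*,z)=\langle b,z\rangle$, Lemma A.3 gives, on $\{\mathcal R'\le c\}$,
$$\Gamma(z)\le(C\mathcal R'+\|b\|)\|z\|-c\|z\|^2,\tag{A.10}$$
$$\big|\Gamma(z)+\tfrac12\|z+b\|^2-\tfrac12\|b\|^2\big|\le C\mathcal R'(\|z\|+\|z\|^3).\tag{A.11}$$

Let $\hat z=\hat v-\xi$. Since $\Gamma(\hat z)\ge0$, (A.10) gives $\|\hat z\|\le C(\mathcal R'+\|b\|)$.

If $\|b\|=O(1)$, then $|\hat v|_\infty+|\xi-b|_\infty=O_p(\epsilon)$. So, with probability tending to one, the constraint is inactive and $z=-b$ is admissible. Applying (A.11) to $\Gamma(\hat z)\ge\Gamma(-b)$ gives
$$\|\hat z+b\|^2=O\{\mathcal R'(\mathcal R'+\|b\|)\}.\qquad∎$$

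**Proof of Theorem 2.** The variable $\zeta=\langle\Psi,\xi\rangle/\omega$ has variance $\gamma$. It is a sum of independent centered terms bounded by $C\epsilon\to0$, so it converges to $N(0,\gamma_0)$ along the subsequence. By Theorem 1,
$$\theta(\hat g)-\theta(g_0)=\langle\Psi,\hat v\rangle=\omega\{\zeta+o_p(1)\}.$$

The null constraint is $\langle\Psi,z\rangle=-\omega\zeta$. Its solution of smallest norm is $z_0=-\zeta\Psi/\omega$, which is admissible with probability tending to one. By (A.11), $\Gamma(z_0)=-\zeta^2/2+o_p(1)$.

By (A.10), the constrained maximizer has norm $O_p(1)$. So (A.11) shows that the constrained maximum is also $-\zeta^2/2+o_p(1)$. Since $\Gamma(\hat z)=o_p(1)$, we obtain $\mathrm{LRT}=\zeta^2+o_p(1)$.

For the plug-in quantities, substitute $f_1=(1+\hat v)f$. The plug-in functional becomes exactly $\langle\Psi,f_1\rangle$. The plug-in version of $Y_i(f)$ becomes $\{1+O(|\hat v|_\infty)\}Y_i(f_1)$, uniformly in $i$.

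Because $\|\hat z\|=o_p(1)$, the argument for (A.7), with $\hat v=\xi+\hat z$ in place of $\xi$, gives
$$\sqrt\tau|f-f_1|_H\le o_p(1)\|f_1\|$$
uniformly in $f_1$. Thus, in the variable $f_1$, the plug-in inner product and information form differ from $\mathrm{id}$ and $S$ by $o_p(1)$ in operator norm. Hence $\hat\omega/\omega\to1$ and $\hat\gamma-\gamma\to0$ in probability. The last assertion follows from Slutsky's lemma along subsequences. ∎

### A.6 Proofs of Theorems 3 and 4 and Corollary 2

We may assume that $\epsilon$ is small, since otherwise the bounds are trivial.

The weights defining $\hat G$ are the eigenvalues of
$$\hat S=(\mathrm{id}+D)^{-1/2}(\Sigma+D')(\mathrm{id}+D)^{-1/2}.$$
On $\{\mathcal R\le c\}$, expanding the inverse gives $\operatorname{tr}\hat S=\operatorname{tr}\Sigma+\operatorname{tr}D'-\operatorname{tr}(D\Sigma)+O(\mathcal R^2)$. Therefore
$$|\operatorname{tr}(\hat S-\Sigma)|+\|\hat S-\Sigma\|_{HS}\le C\mathcal R.\tag{A.12}$$

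**Proof of Theorem 3.** Under $H_0$, $\mathrm{PLRT}=2\max_{\mathcal V}\Phi$. Lemma A.3(a) and (b) give
$$\big|\mathrm{PLRT}-\|\xi\|^2\big|\le C\mathcal R\quad\text{on }\{\mathcal R\le c\}.\tag{A.13}$$

We next apply Lindeberg's method, replacing the $X_i$ one at a time by independent centered Gaussian elements with the same covariances. Let $0<\delta\le1$, and let $\phi$ satisfy $|\phi^{(j)}|\le C\delta^{-j}$ for $j\le3$. Let $U$ be a hybrid sum omitting subject $i$. Then $E\langle U,x\rangle^4\le C\|x\|^4$, so Taylor's theorem gives
$$E\phi(\|U+x\|^2)=E\big[\phi+\phi'\{2\langle U,x\rangle+\|x\|^2\}+2\phi''\langle U,x\rangle^2\big]+O\{\delta^{-3}(\|x\|^3+\|x\|^6)\},$$
where $\phi,\phi',\phi''$ on the right are evaluated at $\|U\|^2$.

The main term has the same mean for $x=X_i$ as for its Gaussian replacement. For both, the third and sixth moments of the norm are at most $CE\|X_i\|^3$. Lemma 1 therefore yields
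$$G(x-\delta)-C\epsilon\delta^{-3}\le P(\|\xi\|^2\le x)\le G(x+\delta)+C\epsilon\delta^{-3}.\tag{A.14}$$

Realize $G$ and $\hat G$ as the laws of the quadratic forms of $S$ and $\hat S$ in one Gaussian sequence, independent of the data. By (A.12), their difference has conditional second moment at most $C\mathcal R^2$. The event $\{\mathcal R\le\epsilon^{1/2}\}$ has probability at least $1-C\epsilon^{1/2}$, and on it
$$G(x-\delta)-C\epsilon\delta^{-2}\le\hat G(x)\le G(x+\delta)+C\epsilon\delta^{-2}.\tag{A.15}$$

Carbery and Wright (2001) show that a nonzero quadratic polynomial $q$ in Gaussian variables satisfies $P\{|q|\le u(Eq^2)^{1/2}\}\le Cu^{1/2}$, with $C$ independent of the dimension. Hence
$$G(x+\delta)-G(x-\delta)\le C\delta^{1/2}d_2^{-1/4}.$$
Taking $\delta=\epsilon^{2/7}$ in (A.13)–(A.15) proves both bounds, since $G$ is continuous. The normal limit follows from Lyapunov's theorem, because $s_j\le1$. ∎

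**Proof of Theorem 4.** (i) Let $g_1\in\mathcal G$ be the truth, and put $v_1=e^{g_1-g_0}-1$ and $a=A(v_1)$. The log-likelihood ratios in (A.6) are bounded, and are at most $C\{|X_i(v_1)|+|Y_i(v_1)|\}$ in absolute value. Hence $\rho^2(g_1)\le Ca$. We may assume that $M$ is large, so that $a\ge\tau$ and $\|v_1\|^2\le Ca$.

The score at $g_1$ has mean zero, so $EX_i(f)=E[\varphi_i'\{Y_i(v_1)\}Y_i(f)]$. It follows that
$$\bar X(v_1)\ge ca,\qquad\|\bar X\|^2\le Ca,\qquad\sum_i\|EX_i\|^2\le C\epsilon^2a.$$

Take $z=\vartheta v_1$ for a small constant $\vartheta\le1/2$. On $\{\mathcal R\le c\}$ we have $\xi+z\in\mathcal V$, and Lemma A.3 gives
$$\mathrm{PLRT}\ge2\Phi(\xi+z)+2\bar X(\xi+z)\ge\|\xi\|^2+2\bar X(\xi)+ca-C.$$
The variable $\|\xi\|^2+2\bar X(\xi)$ has mean at least $\operatorname{tr}\Sigma-C\epsilon^2a$. Its variance is at most $C(1+\|\Sigma\|_{HS}^2+a)\le C(1+d_2+a)$.

By Lemma 1 of Laurent and Massart (2000), $\hat G$ puts mass at most $e^{-x}$ above
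$$\operatorname{tr}\hat S+2\|\hat S\|_{HS}\sqrt x+2\|\hat S\|_{op}x.$$
Take $x=1+\log(1/\alpha)$. By (A.12), the test rejects as soon as
$$\mathrm{PLRT}\ge\operatorname{tr}\Sigma+C\{(d_2x)^{1/2}+x\},\tag{A.16}$$
where this $C$ does not depend on $\alpha$. Chebyshev's inequality now bounds the type II error by
$$C\epsilon+C(1+d_2+a)/a^2\le C(\epsilon+M^{-1}).$$

(ii) We use the random-sign method of Ingster (1993). If $d_0=0$, take $g=g_0$. Otherwise, let $f_1,\dots,f_{d_0}$ be $A$-orthonormal eigenfunctions of $S$ with $s_j\ge1/2$. On their span, $\tau J\le A$. Put
$$a=\delta\min(\tau,d_0^{1/2}),\qquad v=(a/d_0)^{1/2}\sum_j\pm f_j,$$
with independent uniform signs. Then $A(v)=a$ and $|v|_H^2\le\delta$.

We pass from hazard scores to density scores, as in Efron and Johnstone (1990). Multiply the null survival function on $[0,1]$ by $1-F_v$. The resulting log-hazard is
$$g=g_0+\log\{1+v/(1-F_v)\},$$
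which lies in $\mathcal G$ for small $\delta$.

Direct substitution shows that the likelihood ratio of subject $i$ is exactly $1+X_i(v)$. As $|X_i(v)|\le C$, we have $\rho^2(g)\ge ca$. With $v'$ an independent copy of $v$, the mixture likelihood ratio has second moment at most
$$Ee^{A(v,v')}=\cosh(a/d_0)^{d_0}\le e^{\delta^2/2}.$$
The total variation distance between the mixture and the null law is therefore at most $\delta$. ∎

**Proof of Corollary 2.** Put $\alpha'=\alpha/|\mathcal T|$. If $d_2=0$, then $\mathrm{PLRT}=0$ and there is no rejection. Otherwise, (A.13)–(A.15) with $\delta=1/3$ bound the null rejection probability at a given $\tau$ by
$$\alpha'+C\epsilon^{1/2}\le\alpha'+C\tau^{-1/4}.$$
Summing over $\mathcal T$ gives the size bound.

For the power, repeat the proof of Theorem 4(i) at the minimizing $\tau$. In (A.16), take $x=1+\log(1/\alpha')\le C\log\log n\le C\tau$. ∎

### A.7 Proof of Proposition 3

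Write $V=A/n$ and $F=F_f$. By Proposition 1, $V(f)$ is comparable in cases (a), (b), and (c), respectively, to
$$|f|_2^2,\qquad\int\frac{F(u)^2}u\,du,\qquad\int\frac{(1-u)F(u)^2}u\,du+\iint\frac{\{F(u)-F(u')\}^2}{|u-u'|}\,du\,du'.$$

*Lower bound for $V$.* We claim that
$$|f|_2^2\le C\{V(f)/\kappa(r)+r^{2m}J(f)\}=Cr^{2m}\|f\|^2/\tau.\tag{A.17}$$
This is clear in case (a). For the other cases, on any interval $I$ of length at least $s$, and for any constant $a$,
$$\int_IF'^2\le C\Big\{s^{-2}\int_I(F-a)^2+s^2\int_IF''^2\Big\}.$$

In case (b), take $I=[0,1]$ and $a=0$. In case (c), partition $[0,1]$ into cells of dyadic length $l\in[s,1/4]$. For each cell, let $a$ be the mean of $F$ on a cell two places away. The sum of the $\int_I(F-a)^2$ is then at most $C$ times the double integral restricted to $l\le|u-u'|\le3l$. These regions have bounded overlap as $l$ varies, so we may average over the $\asymp\log(1/s)$ values of $l$.

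In both cases,
$$|f|_2^2\le C\{V(f)/\kappa(s)+s^2(|f|_2^2+|f'|_2^2)\}.$$
Take $s$ to be a small multiple of $r$, and use $r^2|f'|_2^2\le C\{|f|_2^2+r^{2m}J(f)\}$. This proves (A.17).

Since $|f|_\infty^2\le C\{r^{-1}|f|_2^2+r^{2m-1}J(f)\}$, we obtain $h\le Cr$.

On the span of disjoint smooth bumps of width $Mr$, (A.17) gives $\tau J(f)\le CM^{-2m}\|f\|^2$. For a large fixed $M$, the min–max principle yields $d_0\ge c/r$.

*Upper bound for $V$.* Suppose that $F,f,\dots,f^{(m-1)}$ vanish at the points $(j/k)^2$, $0\le j\le k$, where $k\ge2$. Poincaré's inequality on each cell gives
$$\int F(u)^2u^{-1}du\le Ck^{-2}|f|_2^2,\qquad|f|_2^2\le Ck^{-2m}J(f).$$
Also, $\int_0^{1-y}\{F(u+y)-F(u)\}^2du\le C\min(y^2,k^{-2})|f|_2^2$. Hence
$$V(f)\le C\kappa(1/k)k^{-2m}J(f)$$
on a subspace of codimension at most $Ck$. So $s_j\le C\kappa(1/j)j^{-2m}/\lambda$ for $j\ge C$, and $d_1\le C/r$. As $d_0/4\le d_2\le d_1$, all three are of order $1/r$.

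*The variance.* Fix $t\in(0,1)$. Let $f$ be a difference of two smooth bumps of width $Mr$ near $t$, with $f(t)=1$ and $\int fe^{g_0}=0$. The preceding computations give
$$V(f)\le CMr\,\kappa(Mr),\qquad J(f)\le C(Mr)^{1-2m}.$$
By the reproducing property,
$$1\le A(K_t)^{1/2}A(f)^{1/2}+\|K_t\|\{\tau J(f)\}^{1/2}.$$
Since $\|K_t\|^2\le Cr^{2m-1}/\tau$, the last term is at most $1/2$ for a large fixed $M$. Therefore
$$\|K_t\|^2\ge A(K_t)\ge c\{nr\kappa(r)\}^{-1}=cr^{2m-1}/\tau.$$
This gives $h\ge cr$. Because $\Psi=e^{g_0(t)}K_t$, it also gives the orders of $\sigma^2$ and $\omega^2$. ∎
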